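\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Minimum-Volume Ellipsoids under Heavy Tails:\\
Global Optimality via Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
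Finding the smallest ellipsoid of prescribed probability is the basic case of super-level-set (SLS) regression and a classical problem of robust statistics. It is nonconvex, and NP-hard to approximate for general distributions. We prove that it has no spurious stationary points whenever the density on $\R^d$ is $\varphi^{-(d+\nu)}$ with $\varphi$ convex and $\nu\ge2$. No symmetry is assumed, and the variance may be infinite. The exponent is optimal up to an additive constant, since non-global local minima occur for every exponent below $d-1$. For $\nu\ge4$, the same conclusion holds for every probability window of the SLS surrogate, and a gradient iteration on this surrogate finds, in polynomial time, an ellipsoid with the target coverage and at most $1+\varepsilon$ times the minimum volume. The results follow from a (B)-theorem for asymmetric heavy-tailed measures, which we derive from a new Poincar\'e-type inequality for the divergence of a vector field.
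\end{abstract}

\section{Introduction}

A prediction region for a response $Y\in\R^d$ given features $X$ should contain $Y$ with a prescribed conditional probability $\tau$, and should be as small as possible. Braun, Jordan and Bach \cite{BJB} proposed to learn such regions without fitting a density. Their method, \emph{super-level-set regression}, parameterizes the boundary by a frontier function $G(X,Y)$. It takes gradient steps on the enclosed volume, using only the observations whose frontier value falls in a shrinking window around its conditional $\tau$-quantile. They prove that limit points of global minimizers of this surrogate solve the original problem.

This leaves open whether the iteration finds a global minimizer. The difficulty is already present for ellipsoids, and it is tied to the main attraction of the method. By discarding the observations outside its window, SLS is able to ignore long tails and skewness that would distort a likelihood fit. For the same reason, its gradient sees only a thin shell of the data. There is no evident reason why an ellipsoid that is balanced on its own boundary should be better than a distant one.

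In this work, we show that it is, for a nonparametric class of skewed and heavy-tailed laws. The objective is convex in the center. Once the center has been optimized out, its logarithm is convex along the geodesics of the cone of shape matrices. The tail index that we require does not grow with the dimension.

\paragraph{Summary of contributions.}
For densities $\varphi^{-(d+\nu)}$ with $\varphi$ convex, our results are the following.
\begin{itemize}[itemsep=0mm,topsep=1mm,leftmargin=5mm]
\item Every stationary point of the volume objective is a global minimizer if $\nu\ge2$. The same holds for every window of the SLS surrogate if $\nu\ge4$ (Theorem~\ref{thm:land}).
\item Non-global local minima exist for every exponent below $d-1$. The critical exponent therefore lies between $d-1$ and $d+2$ (Proposition~\ref{prop:lower}).
\item If $\nu\ge4$, a whitened SLS iteration approximates the minimum volume within a factor $1+\varepsilon$, with no loss of coverage, from polynomially many samples and steps (Theorem~\ref{thm:alg}).
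\item If $\nu\ge2$, the largest probability of a translate of $e^{tH}B$, where $B$ is the unit ball and $H$ is symmetric, is log-concave in $t$ (Theorem~\ref{thm:B}).
\end{itemize}

\section{Related work}

\paragraph{Minimum-volume ellipsoids.}
The minimum-volume ellipsoid and the minimum covariance determinant (MCD) are due to Rousseeuw \cite{Rou}. Their population optimizers have been identified for elliptical laws \cite{Dav,BDJ}, and for certain laws invariant under permutations and sign changes \cite{TT}. They are computed by resampling and by local iterations with restarts \cite{RvD}. For arbitrary distributions, no nontrivial approximation of the volume is possible in polynomial time unless $\mathrm P=\mathrm{NP}$. Gao et al.\ \cite{GSSV} obtain a factor $O(\beta)^{\gamma d}$ relative to ellipsoids of condition number $\beta$, at the price of multiplying the miscoverage by $O(1/\gamma)$. We assume a shape constraint, which they do not, and obtain the factor $1+\varepsilon$ relative to all ellipsoids. Geodesic convexity is an established tool for M-estimators of scatter \cite{Wie}, where it holds for each observation separately. Here it appears only after integration.

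\paragraph{The (B)-theorem.}
Cordero-Erausquin, Fradelizi and Maurey \cite{CFM} proved that the Gaussian measure of $e^{tH}K$ is log-concave in $t$ for every symmetric convex set $K$. Artstein-Avidan and Katzin \cite{AK} related this property to ellipsoids of maximal intersection. Cordero-Erausquin and Rotem \cite{CR} replaced the Gaussian by other rotationally invariant measures, using a weighted Poincar\'e inequality for odd functions. Their result covers the mass of centered ellipsoids under symmetric log-concave laws. It allows heavy tails in the rotationally invariant factor, whereas we need them in the other one. Without symmetry, the (B)-theorem is false \cite{NT}. Paouris and Pathak \cite{PP} and Ammari \cite{Amm} recently restored it for the Gaussian measure by maximizing over translates. We use the same maximization, and our second-variation computation follows the $L^2$ method of \cite{CFM,CR}. The new difficulty is that the potential of a heavy-tailed law is not convex.

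\paragraph{Convex measures.}
Our class of laws was introduced by Borell \cite{Bor}. In learning theory it appears under the name of $s$-concave distributions \cite{BZ}. Weighted Poincar\'e inequalities for such laws were obtained by linearizing the Borell--Brascamp--Lieb inequality \cite{BoL} and from Reilly's formula \cite{KM}. We combine the linearization with the triangular structure of Knothe's transport \cite{Kno}, using a different leading coordinate for each component of a vector field.

\section{The landscape of super-level-set regression}

Throughout, $d\ge2$, and $\|\cdot\|$ is the Frobenius norm. For $\nu>0$, let $\cP_\nu$ be the set of probability laws on $\R^d$ with a density
\[
f=\varphi^{-N},\qquad N=d+\nu,\qquad \varphi:\R^d\to(0,\infty]\ \text{convex}.
\]
These classes grow as $\nu$ decreases, and each contains all log-concave densities. The class $\cP_\nu$ contains the Student law with $\nu$ degrees of freedom, its skewed versions $\varphi(y)\propto\sqrt{1+|y|^2}+w\cdot y$ with $|w|<1$, and the Pareto law $\varphi(y)\propto1+\sum_iy_i$ on the positive orthant. It is closed under invertible affine maps and under conditioning on convex sets. A law in $\cP_2$ need not have a covariance matrix.

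We first fix the features and write $P$ for the law of $Y$. For an invertible matrix $L$ and a center $\mu$, let $G(y)=|L(y-\mu)|^2$, and let $q_\beta=q_\beta(L,\mu)$ be the $\beta$-quantile of $G(Y)$. Given a window $[a,b]$ and a power $p\ge1$, define
\begin{equation}\label{eq:J}
J(L,\mu)=\frac{T(L,\mu)}{|\det L|^{2p/d}},\qquad
T(L,\mu)=\frac1{b-a}\int_a^b q_\beta^{\,p}\,d\beta,
\end{equation}
with $T=q_\tau^{\,p}$ when $a=b=\tau$. For $p=d/2$ and up to a constant, $J$ is the volume of the ellipsoid of probability $\tau$ when $a=b=\tau$, and the surrogate of \cite{BJB} when $a<b$. The choice $p=1$ gives their unit-determinant variant, and $p=1$, $a=0$ gives the MCD objective.

The objective depends on $L$ only through $L^\top L$. By polar decomposition, any two shapes are joined by a curve $t\mapsto e^{tH}L$ with $H$ symmetric. We call these curves \emph{geodesics}. Our main result is the following (all proofs are in Appendix~\ref{app}).

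\begin{theorem}[No spurious stationary points]\label{thm:land}
Let $P\in\cP_\nu$ and $p\ge1$. Assume either that $a=b\in(0,1)$ and $\nu\ge2$, or that $0\le a<b<1$ and $\nu\ge4$. Then:
\begin{enumerate}[label=(\roman*),itemsep=0mm,topsep=1mm]
\item $J(L,\cdot)$ is convex and attains its minimum;
\item $L\mapsto\log\min_\mu J(L,\mu)$ is convex along geodesics;
\item every point at which $J$ is differentiable with zero gradient is a global minimizer.
\end{enumerate}
If $a<b$, then $J$ is differentiable everywhere, and
\begin{equation}\label{eq:grad}
\nabla J=\frac1{b-a}\,\E\Big[\one\{q_a\le G(Y)\le q_b\}\,
\nabla_{L,\mu}\big(|\det L|^{-2p/d}G(Y)^p\big)\Big].
\end{equation}
\end{theorem}

When $a=b$, the implicit function theorem shows that $J$ is differentiable everywhere if $f$ is continuous. When $a<b$, the right-hand side of \eqref{eq:grad} is the expected SLS update, in which the quantiles are held fixed. Applying the theorem for each value of $X$ gives a conditional statement.

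\begin{corollary}[Fixed points of SLS are optimal]\label{cor:cond}
Let $0\le a<b<1$, and assume that the law of $Y$ given $X$ lies in $\cP_4$ almost surely. Let $L(\cdot)$ and $\mu(\cdot)$ be measurable maps for which the update \eqref{eq:grad}, computed conditionally on $X$, vanishes almost surely. Then they minimize the conditional surrogate for almost every $X$, and hence minimize its expectation over all measurable maps.
\end{corollary}

No regularity in $X$ is needed. If the frontier includes a fixed volume-preserving flow, the corollary applies with the transformed response in place of $Y$. On the other hand, unimodality alone is not enough, and the exponent $d+2$ cannot be lowered by more than three.

\begin{proposition}[Spurious minima below $d-1$]\label{prop:lower}
For every $0<N<d-1$, there are a bounded, compactly supported density $\varphi^{-N}$ with $\varphi$ convex and a level $\tau\in(0,1)$ for which the volume objective has a local minimizer that is not global. The same holds for the surrogate with any sufficiently narrow window around $\tau$.
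\end{proposition}

\subsection{Learning strategy}

Algorithm~\ref{alg} is the SLS iteration for $p=1$, with empirical quantiles and a fixed narrow window. Each step is taken in the coordinates in which the current ellipsoid is the unit ball. The starting point minimizes the unweighted empirical objective, which is the initialization proposed in \cite{BJB}.

\begin{algorithm}[h]
\caption{Whitened SLS iteration}\label{alg}
\begin{algorithmic}[1]
\Require Data $Y_1,\dots,Y_n$, window $[a,b]=[\tau,\tau+h]$, step size $\eta$, tolerance $\vartheta$.
\State $\mu\gets$ sample mean; $L\gets\hat\Sigma^{-1/2}$, where $\hat\Sigma$ is the sample covariance.
\Loop
\State Rescale $L$ so that the empirical $b$-quantile of the $|u_i|$, $u_i=L(Y_i-\mu)$, equals $1$.
\State $\mathcal I\gets\{i:\hat r_a<|u_i|\le1\}$, where $\hat r_a$ is their empirical $a$-quantile.
\State $\hat u\gets\frac1{nh}\sum_{i\in\mathcal I}u_i$; \ $\hat S\gets$ traceless part of $\frac1{nh}\sum_{i\in\mathcal I}u_iu_i^\top$.
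\If{$\|\hat S\|^2+|\hat u|^2\le\vartheta^2$} \Return $\hat E=\{y:|L(y-\mu)|\le1\}$.
\EndIf
\State $\mu\gets\mu+\eta L^{-1}\hat u$; \ $L\gets(I-\eta\hat S)L$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-time learning]\label{thm:alg}
For every $\tau\in(0,1)$ there is a polynomial $Q$ with the following property. Given $d\ge2$ and $\varepsilon,\delta\in(0,1)$, choose $h,\eta,\vartheta$ as in \eqref{eq:params}. Let $Y_1,\dots,Y_n$ be independent with law $P\in\cP_4$, where $n\ge Q(d,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg} stops within $Q(d,1/\varepsilon,1/\delta)$ iterations, and
\[
P(\hat E)\ge\tau,\qquad
\Vol(\hat E)\le(1+\varepsilon)\inf\{\Vol(E):E\text{ an ellipsoid},\ P(E)\ge\tau\}.
\]
\end{theorem}

An iteration costs $O(nd^2+n\log n)$ arithmetic operations. Neither the tuning nor the bounds depend on the condition number or the smoothness of $P$. The degree of $Q$ is large, and we have not tried to reduce it.

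\section{A (B)-theorem for heavy-tailed laws}

Theorem~\ref{thm:land} is a consequence of a geometric inequality. To handle windows, we state it for weighted ellipsoids whose weight depends on a parameter $\theta$ in an open interval $\mathcal T$. For $m>0$, an \emph{$m$-kernel} is a function
\[
g(r,\theta)=\gamma(r,\theta)^m\,\one\{r\le1\},
\]
where $\gamma\ge0$ is continuous and jointly concave on $[0,1]\times\mathcal T$, nonincreasing in $r$, and positive at $r=0$. The only $0$-kernel is $\one\{r\le1\}$.

\begin{theorem}\label{thm:B}
Let $g$ be an $m$-kernel, and let $Y\sim P\in\cP_\nu$ with $\nu\ge m+2$. For every invertible $L$, every symmetric $H$ and every affine path $\theta_t$ in $\mathcal T$, the function
\[
t\mapsto\log\max_{\mu\in\R^d}\E\,g\big(|e^{tH}L(Y-\mu)|^2,\theta_t\big)
\]
is concave. In particular, $t\mapsto\max_\mu P(\mu+e^{tH}B)$ is log-concave for every $P\in\cP_2$.
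\end{theorem}

\paragraph{Where the tails enter.}
Take $m=0$ and write $f=e^{-V}$. At an optimal center, minus the second derivative in $t$ is at least
\[
\cS(v)+\E_\pi\nabla^2V(v,v).
\]
Here $\pi$ is $P$ conditioned on the ellipsoid, $v$ is a velocity field that transports $\pi$, and $\cS(v)$ is the deficit in a boundary Poincar\'e inequality. For a log-concave law it is enough to know that $\cS\ge0$. For a heavy-tailed law we only have $\nabla^2V(v,v)\ge-(\nabla V\cdot v)^2/N$, and $\nabla V\cdot v$ equals $\dv v$ up to a constant. The deficit must therefore pay for the fluctuations of the divergence. The main step (Proposition~\ref{prop:div}) is the inequality
\[
\Var_\pi(\dv v)\le(d+2)\,\cS(v).
\]
A constant $Cd$ with $C>1$ would force $\nu$ to grow linearly with $d$. To obtain $d+2$, we show that the deficit of $v_i$ controls the distance from $\partial_iv_i$ to a function of $x_i$ alone. These $d$ functions have orthogonal gradients, so the variance of their sum is controlled with no dimensional loss.

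\begin{remark}[Uniqueness]
Let $P\in\cP_2$, with $\varphi$ finite and smooth and $\nabla^2\varphi\succ0$, as for the skewed Student laws above. Inequality \eqref{eq:final} then shows that the optimal center is unique and that the concavity is strict for $m=0$ and $H\ne0$. The minimum-volume ellipsoid is thus unique, and it is the only stationary ellipsoid.
\end{remark}

\section{Conclusion}

For ellipsoidal frontiers, the local information used by SLS determines a global optimum, even under skewness and polynomial tails, and it does so in polynomial time. Several questions remain. We do not know the critical exponent within $[d-1,d+2]$, nor whether the results on windows extend to $2\le\nu<4$. Corollary~\ref{cor:cond} is a population statement about unrestricted maps of the features, and Theorem~\ref{thm:alg} concerns a single law. Neither covers networks of limited capacity or the joint training of a flow.

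\appendix
\renewcommand{\thesection}{\Roman{section}}
\section{Proofs}\label{app}

\subsection{Known results}

\paragraph{Marginals \cite{Bor,BL}.}
Let $\varphi$ be convex with values in $(0,\infty]$, and let $\gamma$ be concave and nonnegative on a convex set $\Omega$. Both are functions of $(x,t)\in\R^k\times\R^l$. If $\ell\ge0$ and $N>\ell+k$, then
\begin{equation}\label{eq:BBL}
t\mapsto\Big(\int\one_\Omega\,\gamma^\ell\varphi^{-N}\,dx\Big)^{-1/(N-\ell-k)}\quad\text{is convex}.
\end{equation}
This is the Borell--Brascamp--Lieb theorem, since $(\varphi^N\gamma^{-\ell})^{1/(N-\ell)}$ is convex. In particular, the integral is quasi-concave in $t$. By the same theorem, $(\int\one_\Omega\gamma^\ell dx)^{1/(\ell+k)}$ is concave on its support.

\paragraph{Reilly's formula \cite{KM}.}
Let $d\pi=e^{-U}dx$ on the closed unit ball $B$, with $U$ smooth, and let $\sigma$ be the surface measure on $\partial B$. If $\xi$ is a smooth gradient field tangent to $\partial B$, then
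\begin{equation}\label{eq:reilly}
\int(\dv\xi-\nabla U\cdot\xi)^2d\pi
=\int\big(\|\nabla\xi\|^2+\nabla^2U(\xi,\xi)\big)d\pi+\int_{\partial B}|\xi|^2e^{-U}d\sigma .
\end{equation}

\paragraph{Dilations \cite{BN,Fra}.}
If $P\in\cP_\nu$, $E$ is a convex set symmetric about a point, and $E_t$ is its dilate about that point by $t>1$, with $P(E_t)<1$, then
\begin{equation}\label{eq:dil}
\frac{t+1}2\Big[(1-P(E))^{-1/\nu}-1\Big]\le(1-P(E_t))^{-1/\nu}-1 .
\end{equation}

\subsection{An inequality for the divergence}

In this subsection, $f=e^{-V}=\varphi^{-N}$ with $\varphi$ smooth, positive and convex on $\R^d$, and $\nu=N-d\ge m+2$. Let $g_0=e^{-W}=\gamma^m$, where $\gamma$ is smooth, positive, concave and nonincreasing on $(-\infty,\frac12]$. Define
\[
g_1(s)=\int_s^{1/2}g_0,\qquad g_2(s)=\int_s^{1/2}g_1,
\]
and extend all three functions by zero for $s>\frac12$. By the marginal theorem, $g_j^{1/(m+j)}$ is concave on $(-\infty,\frac12]$ for $j=1,2$. Unless an argument is shown, these functions are evaluated at $s=|x|^2/2$.

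Multiply $f$ by a constant so that $d\pi=g_0f\,dx$ is a probability measure on $B$. Set
\[
d\omega=W'(s)\,d\pi+g_0(\tfrac12)f\,d\sigma,
\]
which is the nonnegative measure $-g_0'(s)f\,dx$ in the sense of distributions. Integration by parts gives, for every smooth vector field $v$,
\begin{equation}\label{eq:ibp}
\E_\pi[\nabla V\cdot v]=\E_\pi[\dv v]-\int x\cdot v\,d\omega .
\end{equation}
For a smooth function $h$ and a smooth vector field $v$ on $B$, define the quadratic forms
\[
\cS(h)=\E_\pi|\nabla h|^2-\min_{c\in\R}\int(h-c)^2d\omega,\qquad \cS(v)=\sum_{i=1}^d\cS(v_i).
\]

\begin{lemma}\label{lem:tri}
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item For every Lipschitz function $h$, $\Var_\pi h\le\int|\nabla h|^2g_1f\,dx$.
\item For every smooth $h$, every index $i$ and every $\epsilon>0$, there is a Lipschitz function $\rho:\R\to\R$ such that
\[
\E_\pi\big(\partial_ih+\rho(x_i)\big)^2+\frac12\int\rho'(x_i)^2g_1f\,dx\le\cS(h)+\epsilon .
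\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $i=1$, and assume that $h$ is smooth on $\R^d$ and bounded together with all its derivatives. Write $x=(x_1,x')$. Let $k=g_j$ with $j\in\{1,2\}$, and put
\[
\alpha=N-(m+j)-(d-1)\ge3-j .
\]
Fix $R\in(0,1)$ and the slab $\Sigma=\{|x_1|\le R\}$. Subtract from $h$ a constant, of modulus at most $\sup|h|$, so that $\int_\Sigma hk'f\,dx=0$. Define
\[
M(x_1,t)=\int_{\R^{d-1}}k\big(\tfrac12|x|^2+th(x)\big)f(x)\,dx' .
\]
For $|x_1|\le R$ and small $t$, this is the integral of a smooth function over a smoothly varying domain. So $M$ is smooth and positive there.

\emph{Step 1: an inequality on each slice.} Fix $x_1\in[-R,R]$ and numbers $\lambda\in\R$ and $\delta>0$. Let
\[
\begin{aligned}
w(x')&=|\nabla h(x)|^2-(\partial_1h(x)+\lambda)^2+\delta,\\
A(x',t)&=\tfrac12|x+t\lambda e_1|^2+th(x+t\lambda e_1)+\tfrac12t^2w(x').
\end{aligned}
\]
At $t=0$, the Hessian of $A$ in $(x',t)$ is
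\[
\begin{pmatrix}I&\nabla_{x'}h\\ \nabla_{x'}h^\top&|\nabla_{x'}h|^2+\delta\end{pmatrix},
\]
which is uniformly positive definite. It changes by $O(t)$, uniformly in $x'$. Hence $A$ is convex on $\R^{d-1}\times[-t_0,t_0]$ for some $t_0>0$, and $k(A)^{1/(m+j)}$ is concave on its support. By \eqref{eq:BBL}, the function
\[
\Gamma(t)=\int k(A(x',t))f(x+t\lambda e_1)\,dx'
\]
has $\Gamma^{-1/\alpha}$ convex, that is, $\Gamma''\le(1+1/\alpha)\Gamma'^2/\Gamma$. With $D=\partial_t+\lambda\partial_1$, we have $\Gamma=M$, $\Gamma'=DM$ and $\Gamma''=D^2M+\int wk'f\,dx'$ at $t=0$. Letting $\delta\to0$ gives, at $t=0$,
\begin{equation}\label{eq:slice}
\begin{aligned}
M_{tt}+2\lambda M_{t1}+\lambda^2M_{11}\le{}&\Big(1+\frac1\alpha\Big)\frac{(M_t+\lambda M_1)^2}{M}\\
&+\int\big[|\nabla h|^2-(\partial_1h+\lambda)^2\big]|k'|f\,dx' .
\end{aligned}
\end{equation}

\emph{Step 2: transport between slices.} From now on $t=0$. Since $\int_{-R}^RM_t\,dx_1=0$, there is a smooth $\rho$ on $[-R,R]$ with $(\rho M)'=-M_t$ and $\rho(\pm R)=0$. Extend it by zero. Then $M_t+\rho M_1=-\rho'M$, and integration by parts gives
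\[
\int_{-R}^R(2\rho M_{t1}+\rho^2M_{11})\,dx_1=2\int_{-R}^R\rho'^2M\,dx_1 .
\]
Take $\lambda=\rho(x_1)$ in \eqref{eq:slice} and integrate over $[-R,R]$. Outside $\Sigma$, use $\rho=0$ and $(\partial_1h)^2\le|\nabla h|^2$. We obtain
\[
\int_\Sigma h^2k''f+\Big(1-\frac1\alpha\Big)\int\rho'^2kf+\int(\partial_1h+\rho)^2|k'|f\le\int|\nabla h|^2|k'|f,
\]
where $k''$ is the distributional derivative.

For $j=2$ we have $k''f\,dx=d\pi$, $|k'|=g_1$ and $\alpha\ge1$. For $j=1$ we have $k''f\,dx=d\omega$, $|k'|f\,dx=d\pi$ and $\alpha\ge2$. Both $\pi(\Sigma^c)$ and $\omega(\Sigma^c)$ tend to zero as $R\to1$, while the subtracted constant stays bounded. This proves (a) and (b).
\end{proof}

\begin{proposition}\label{prop:div}
Every smooth vector field $v$ on $B$ satisfies $\Var_\pi(\dv v)\le(d+2)\,\cS(v)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tri}(b) to $v_i$ with index $i$, obtaining $\rho_i$. Set
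\[
A_1=\sum_i\E_\pi(\partial_iv_i+\rho_i(x_i))^2,\qquad A_2=\sum_i\int\rho_i'(x_i)^2g_1f\,dx,
\]
so that $A_1+A_2/2\le\cS(v)+d\epsilon$. In the decomposition
\[
\dv v=\sum_i\big(\partial_iv_i+\rho_i(x_i)\big)-\sum_i\rho_i(x_i),
\]
the first sum has variance at most $dA_1$ by Cauchy--Schwarz. The second has variance at most $A_2$ by Lemma~\ref{lem:tri}(a). Hence
\[
\Var_\pi(\dv v)\le\big(\sqrt{dA_1}+\sqrt{A_2}\big)^2\le(d+2)(A_1+A_2/2).
\]
Let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\emph{Step 1: smoothing.} After a change on a null set, $\varphi$ is lower semicontinuous. Integrability of $\varphi^{-N}$ forces its sublevel sets to be bounded and its infimum to be positive, so $\varphi\ge c(1+|y|)$. Take the infimal convolution of $\varphi$ with $n|\cdot|$, mollify at scale $n^{-2}$, and add $n^{-1}\sqrt{1+|y|^2}$. The resulting functions $\varphi_n$ are smooth, with $\nabla^2\varphi_n\succ0$, and $\varphi_n^{-N}\to f$ in $L^1$ by dominated convergence.

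Similarly, extend $\gamma$ to $r<0$ by $\gamma(0,\theta)$, mollify it using only smaller values of $r$, and add $1/n$. This preserves concavity and monotonicity, and converges uniformly for $\theta$ in a compact interval. The integrals in the theorem then converge uniformly in $\mu$. We may therefore assume that $\varphi$ and $\gamma$ are smooth and positive, with $\nabla^2\varphi\succ0$.

By affine invariance we take $L=I$, and we replace $H$ by $-H$. Write $g(2s,\theta_t)=e^{-W(s,t)}$ for $s\le\frac12$. Up to a term linear in $t$, the function of the theorem is $\max_\mu\psi(t,\mu)$, where
\[
\psi(t,\mu)=\log\int_B\exp\big(-W(|x|^2/2,t)-V(e^{tH}x+\mu)\big)\,dx .
\]
Consider a point at which $\nabla_\mu\psi=0$. By another affine change of variables we may assume it is $(0,0)$. Define $\pi,\omega,\cS$ from $W(\cdot,0)$ as in the previous subsection. Then $\E_\pi\nabla V=0$, so \eqref{eq:ibp} gives
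\begin{equation}\label{eq:center}
\int x\,d\omega=0 .
\end{equation}
For $w\in\R^d$, we bound $\mathcal D=-\frac{d^2}{dt^2}\psi(t,tw)\big|_{t=0}$ from below.

\emph{Step 2: the second variation.} Let $v_0=Hx+w$, $F=W_t+\nabla V\cdot v_0$ and $U=W+V$. Direct differentiation gives
\[
\mathcal D=\E_\pi\big[W_{tt}+\nabla^2V(v_0,v_0)+\nabla V\cdot H^2x\big]-\Var_\pi F .
\]
Solving a Neumann problem, we find a smooth gradient field $\xi$, tangent to $\partial B$, such that
\begin{equation}\label{eq:neumann}
\dv\xi-\nabla U\cdot\xi=F-\E_\pi F .
\end{equation}
The variance of $F$ equals both $-\E_\pi[\nabla F\cdot\xi]$ and the right-hand side of \eqref{eq:reilly}. Hence $-\Var_\pi F$ is the sum of $2\E_\pi[\nabla F\cdot\xi]$ and that right-hand side. We have
\[
\nabla F=W_{st}x+\nabla^2Vv_0+H\nabla V,\qquad \nabla^2U=W_sI+W_{ss}xx^\top+\nabla^2V .
\]
With $v=v_0+\xi$ and $\mathcal W=W_{tt}+2W_{st}\,x\cdot\xi+W_{ss}(x\cdot\xi)^2$, this yields
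\[
\mathcal D=\E_\pi\big[\nabla^2V(v,v)+\mathcal W+\|\nabla\xi\|^2+\nabla V\cdot H(Hx+2\xi)\big]+\int|\xi|^2d\omega .
\]
Applying \eqref{eq:ibp} to the field $H(Hx+2\xi)$, we get
\[
\mathcal D=\E_\pi\big[\nabla^2V(v,v)+\mathcal W+\|\nabla v\|^2\big]-\int|Hx+\xi|^2d\omega+2\int|\xi|^2d\omega .
\]
Let a bar denote the average under $\omega$. By \eqref{eq:center}, the average of $Hx+\xi$ is $\bar\xi$. So
\[
\int|Hx+\xi|^2d\omega=\int\big(|v-\bar v|^2+|\bar\xi|^2\big)d\omega\le\int\big(|v-\bar v|^2+|\xi|^2\big)d\omega,
\]
and therefore
\begin{equation}\label{eq:second}
\mathcal D\ge\cS(v)+\E_\pi\mathcal W+\E_\pi\nabla^2V(v,v)+\int|\xi|^2d\omega .
\end{equation}

\emph{Step 3: absorbing the negative curvature.} We have
\[
\nabla^2V(v,v)=N\,\frac{\nabla^2\varphi(v,v)}{\varphi}-\frac{(\nabla V\cdot v)^2}N .
\]
We treat the mean $e=\E_\pi[\nabla V\cdot v]$ and the variance of $\nabla V\cdot v$ separately. By \eqref{eq:ibp} and \eqref{eq:center}, the bilinear form associated with $\cS$ takes the value $e$ at the pair $(v,x)$. Also $\cS(x)\le d$. Thus
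\[
\cS\big(v-\tfrac edx\big)\le\cS(v)-\frac{e^2}d .
\]
Subtracting $\frac edx$ changes the divergence by a constant, so Proposition~\ref{prop:div} gives
\[
\frac{\Var_\pi(\dv v)}{d+2}\le\cS(v)-\frac{e^2}d .
\]
Put $\zeta=W_t+W_s\,x\cdot\xi$. Since $W=-m\log\gamma$ with $\gamma$ jointly concave, $\mathcal W\ge0$ and $\zeta^2\le m\mathcal W$. By \eqref{eq:neumann}, $\nabla V\cdot v$ equals $\dv v-\zeta$ up to a constant. Cauchy--Schwarz and $d+2+m\le N$ now give
\[
\Var_\pi(\nabla V\cdot v)\le(d+2+m)\Big[\frac{\Var_\pi(\dv v)}{d+2}+\E_\pi\mathcal W\Big]
\le N\Big[\cS(v)-\frac{e^2}d+\E_\pi\mathcal W\Big].
\]
Since $e^2/N\le e^2/d$, it follows that $\E_\pi(\nabla V\cdot v)^2/N\le\cS(v)+\E_\pi\mathcal W$. Substituting in \eqref{eq:second},
\begin{equation}\label{eq:final}
\mathcal D\ge N\,\E_\pi\frac{\nabla^2\varphi(v,v)}\varphi+\int|\xi|^2d\omega\ge0 .
\end{equation}
If the middle expression vanishes, then $v=\xi=0$ on $\partial B$, so $H=0$ and $w=0$.

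\emph{Step 4: maximizing over the center.} Apply \eqref{eq:final} with $H=0$ and constant $\theta_t$. It shows that every critical point of $\psi(t,\cdot)$ is a nondegenerate local maximum. This function is quasi-concave by \eqref{eq:BBL} and tends to $-\infty$ at infinity. It therefore has a unique critical point $\mu(t)$, which is smooth in $t$ by the implicit function theorem. The second derivative of $\psi(t,\mu(t))$ is the Hessian of $\psi$ in the direction $(1,\mu'(t))$, which is nonpositive by \eqref{eq:final}. \qed

\subsection{Proof of Theorem~\ref{thm:land}}

\emph{Part (i).} By \eqref{eq:BBL}, the set $\{(\mu,r):P(|L(Y-\mu)|\le r)\ge\beta\}$ is convex. It is the epigraph of $\mu\mapsto q_\beta^{1/2}$. Hence $q_\beta^{\,p}$ and $T$ are convex in $\mu$. They tend to infinity with $|\mu|$, so the minimum $T^*(L)=\min_\mu T(L,\mu)$ is attained, and it is positive.

\emph{Part (ii).} It suffices to prove that $T^*$ is quasi-convex along geodesics. Indeed, $T^*(\lambda L)=\lambda^{2p}T^*(L)$, and $e^{ct}e^{tH}L$ is again a geodesic. Rescaling both endpoints to have $T^*=1$ then gives convexity of $\log T^*$. Moreover, $\log|\det L|$ is affine along geodesics.

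If $a=b=\tau$, then $T^*(L)\le1$ if and only if $\max_\mu P(G(Y)\le1)\ge\tau$. Theorem~\ref{thm:B} with $m=0$ and homogeneity conclude this case.

Let $a<b$. Write $Z=G(Y)^p$ and $z_\beta=q_\beta^{\,p}$. For $\lambda\ge0$, define
\[
R(L,\mu,\lambda)=\int_a^1(\lambda-z_\beta)_+\,d\beta
=\max_{\Delta\ge0}\big\{\E\min(\Delta,(\lambda-Z)_+)-a\Delta\big\}.
\]
To check the equality, write the expectation as an integral of quantiles and take $\Delta=(\lambda-z_a)_+$. We claim that $R$ is quasi-concave in $\mu$, and that $\sup_\mu R$ is quasi-concave along geodesics.

Let $a,\lambda,\kappa>0$. The substitution $\theta=1/(a\Delta+\kappa)$ shows that $R>\kappa$ if and only if $\E\,g(G(Y),\theta)>1$ for some $\theta\in(0,1/\kappa)$, where
\[
g(r,\theta)=\min\Big\{\theta(\lambda-r^p)_+,\ \frac{1-\kappa\theta}a\Big\}.
\]
On $r\le\lambda^{1/p}$, the square roots of both terms are jointly concave. After rescaling $r$, the function $g$ is thus a $2$-kernel. By \eqref{eq:BBL}, the set of pairs $(\mu,\theta)$ with $\E g>1$ is convex. By Theorem~\ref{thm:B}, along any geodesic the set of pairs $(t,\theta)$ with $\max_\mu\E g>1$ is convex. Projecting out $\theta$ proves the claim. If $a=0$, then $R=\E(\lambda-Z)_+$, and the claim follows directly because $(\lambda-r^p)_+$ is a rescaled $1$-kernel. The case $\lambda=0$ is trivial.

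Now let
\[
\Psi(L,\mu,\lambda)=(b-a)\lambda-R=\int_a^b\min(\lambda,z_\beta)\,d\beta-\int_b^1(\lambda-z_\beta)_+\,d\beta .
\]
This function is continuous, concave in $\lambda$ and quasi-convex in $\mu$. Sion's minimax theorem \cite{Sion} gives
\[
\max_{0\le\lambda\le n}\inf_\mu\Psi=\inf_\mu\max_{0\le\lambda\le n}\Psi=\inf_\mu\int_a^b\min(n,z_\beta)\,d\beta .
\]
For large $n$, the last infimum is $(b-a)T^*(L)$. Indeed, if the integral is at most $(b-a)T^*(L)$ and $n>2T^*(L)$, then $z_{(a+b)/2}\le2T^*(L)$. This confines $\mu$ to a bounded set, on which the truncation is eventually inactive. Therefore
\[
(b-a)T^*(L)=\sup_{\lambda\ge0}\Big\{(b-a)\lambda-\sup_\mu R(L,\mu,\lambda)\Big\},
\]
which is a supremum of functions that are quasi-convex along geodesics.

\emph{Part (iii).} Suppose that $\nabla J(L,\mu_0)=0$. By (i), $\mu_0$ is optimal for $L$. For any symmetric $H$, the convex function $\chi(t)=\log\min_\mu J(e^{tH}L,\mu)$ satisfies
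\[
\chi(t)\le\log J(e^{tH}L,\mu_0)=\chi(0)+o(t).
\]
Hence $\chi(0)-\chi(1)\le(\chi(-s)-\chi(0))/s\le o(1)$ as $s\downarrow0$. Every shape has the form $e^HL$, so the minimum is global.

\emph{The gradient.} Let $Z'$ be the variable associated with nearby parameters, and $z'_\beta$ its quantiles. Put
\[
\mathcal E_\beta=\E\big[|Z'-Z|\,\one\{z_\beta\text{ lies between }Z\text{ and }Z'\}\big]\quad(\beta>0),\qquad \mathcal E_0=0 .
\]
For a bounded variable, $\int_\beta^1z_u\,du$ is the minimum over $c$ of $(1-\beta)c+\E(Z-c)_+$ \cite{RU}. It is also at least $\E[Z\one_A]$ for every event $A$ of probability $1-\beta$. Apply both facts to $Z'$, with $c=z_\beta$ and $A=\{Z>z_\beta\}$. They show that
\[
0\le\int_\beta^1(z'_u-z_u)\,du-\E[(Z'-Z)\one_A]\le\mathcal E_\beta .
\]
We use this for $Z\wedge n$ and $Z'\wedge n$, subtract the cases $\beta=a$ and $\beta=b$, and let $n\to\infty$:
\begin{equation}\label{eq:Lstat}
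-\mathcal E_b\le\int_a^b(z'_\beta-z_\beta)\,d\beta-\E\big[(Z'-Z)\one\{z_a\le Z\le z_b\}\big]\le\mathcal E_a .
\end{equation}
For a parameter change of small size $t$, the events in \eqref{eq:Lstat} confine $Y$ to a bounded set, on which $Z'-Z=O(t)$. Since $Z$ has no atoms, $\mathcal E_a$ and $\mathcal E_b$ are $o(t)$. This proves \eqref{eq:grad}. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Positive constants $c,C$ depend only on $\tau$. Let $\Theta=d/\delta$. For a large constant $C_0$ and a small constant $c_0$, set
\begin{equation}\label{eq:params}
h=\frac{c_0\varepsilon}d,\quad K=\frac{C_0d\Theta}h,\quad D=C_0d\log(2\Theta),\quad
\eta=\frac1{4K},\quad\vartheta=\frac{h^2}{D^2K},\quad\gamma=c_0h\vartheta .
\end{equation}
We use $J$ and $T$ from \eqref{eq:J} with $p=1$, and write $r_\beta=q_\beta^{1/2}$. The algorithm is affine equivariant, and laws in $\cP_4$ have finite variance. So we may assume that $P$ has mean zero and identity covariance.

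\emph{Step 1: consequences of the dilation inequality.} Let $\tau_0=\min(\tau,1-\tau)/4$. By \eqref{eq:dil}, every frontier satisfies
\begin{equation}\label{eq:ratio}
r_{\beta'}\le\big(1+C(\beta'-\beta)\big)r_\beta,\qquad \tau_0\le\beta\le\beta'\le1-\tau_0 .
\end{equation}
Suppose that a slab $\{|e\cdot(y-\mu)|\le r\}$, with $|e|=1$, has probability at least $\tau$. Then \eqref{eq:dil} gives $P(|e\cdot(Y-\mu)|>tr)\le Ct^{-4}$, and so $1\le Cr^2$. Hence all semi-axes of an ellipsoid of probability at least $\tau$ are at least $c$. In particular, $\inf J\ge c$.

\emph{Step 2: the sample.} Intersections of three sets defined by quadratic inequalities form a class of VC dimension $O(d^2)$. Let $n\ge C(d^2+\log(2/\delta))/\gamma^2$. By the VC inequality and Markov's inequality, with probability at least $1-\delta$ the empirical and true probabilities differ by at most $\gamma$ on this class, and $\tr\hat\Sigma\le2d/\delta$. We work on this event.

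An ellipsoid cut at the empirical $\beta$-quantile then has probability within $\gamma$ of $\beta$. In particular, $P(\hat E)\ge b-\gamma\ge\tau$. By \eqref{eq:ratio}, after the rescaling in line 3, the numbers $r_a,r_b,T$ lie in $[1-Ch,1+Ch]\subset[\frac12,2]$.

Let $u=L(Y-\mu)$ and $\mathcal A=\{r_a\le|u|\le r_b\}$. Define $\bar u$ and the traceless matrix $S$ by
\[
\bar u=h^{-1}\E[u\one_{\mathcal A}],\qquad S+\tfrac TdI=h^{-1}\E[uu^\top\one_{\mathcal A}].
\]
Both have norm at most $C$. If $\|H\|^2+|w|^2\le1$, the polynomial $u^\top Hu+w\cdot u$ is bounded by $C$ on $|u|\le2$. Integrating over its level sets shows that its empirical and true integrals over the empirical window differ by at most $C\gamma$. That window differs from $\mathcal A$ by a set of probability at most $2\gamma$. Thus, at every iteration,
\begin{equation}\label{eq:err}
\|(\hat S,\hat u)-(S,\bar u)\|\le C\gamma/h\le\vartheta/2 .
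\end{equation}
At initialization, before rescaling, the empirical mean of $G$ is $d$, so its empirical $b$-quantile is at most $Cd$. Since $(\det\hat\Sigma)^{1/d}\le2/\delta$, the initial value of the objective is $J_0\le C\Theta$.

\emph{Step 3: thin shells have small probability.} Consider a rescaled iterate with $J\le J_0$, and let $M(r)=P(|u|\le r)$. By \eqref{eq:BBL}, $M^{-1/4}$ is convex. Take a point of differentiability $r$ with $M(r)\in[2\tau_0,1-2\tau_0]$, and let $\Lambda=M'(r)/M(r)$. We have $r\le C$ by \eqref{eq:ratio}. For $r'\le r$, convexity gives $M(r')\le M(r)(1+\Lambda(r-r')/4)^{-4}$.

Apply Lemma~\ref{lem:tri}(a) with $m=0$ to the coordinate functions on the ball of radius $r$. This bound extends to nonsmooth densities by the smoothing used above. It shows that the law of $u$ given $|u|\le r$ has total variance at most
\[
d\;\E\Big[\frac{r^2-|u|^2}2\ \Big|\ |u|\le r\Big]=d\int_0^r\frac{r'M(r')}{M(r)}\,dr'\le\frac{Cd}\Lambda .
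\]
By Markov's inequality, some ball of squared radius $Cd/\Lambda$ has probability at least $\tau_0$. Then \eqref{eq:ratio} gives $T^*(L)\le Cd/\Lambda$. On the other hand, $T^*(L)/T\ge\inf J/J_0\ge c/\Theta$. Therefore $M'(r)\le Cd\Theta$, and
\begin{equation}\label{eq:shell}
P\big(\big||u|-r_a\big|\le s\big)\le Cd\Theta s\qquad(s>0).
\end{equation}
Indeed, if $[r_a-s,r_a+s]$ leaves the range of $r$ just considered, then $d\Theta s\ge c$ and the bound is trivial.

\emph{Step 4: descent.} At the same iterate, let $L'=(I+H)L$ and $\mu'=\mu+L^{-1}w$, where $H$ is symmetric and $t=\|(H,w)\|\le c$. This replaces $u$ by $u'=(I+H)(u-w)$. On $\mathcal A$,
\[
|u'|^2-|u|^2=2u^\top Hu-2w\cdot u+O(t^2).
\]
If $r_a$ lies between $|u|$ and $|u'|$, both are within $Ct$ of $r_a$. So \eqref{eq:shell} gives $\mathcal E_a\le Cd\Theta t^2$. Combining \eqref{eq:Lstat} with $\log\det(I+H)\ge\tr H-t^2$, we obtain
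\begin{equation}\label{eq:upper}
\log J(L',\mu')\le\log J(L,\mu)+\frac2T\big(\langle S,H\rangle-\bar u\cdot w\big)+Kt^2 .
\end{equation}
The algorithm takes $(H,w)=(-\eta\hat S,\eta\hat u)$. Put $\hat g=\|(\hat S,\hat u)\|$. If $\hat g>\vartheta$, then by \eqref{eq:err} and \eqref{eq:upper}, $\log J$ decreases by at least
\[
\eta\hat g^2/2-K\eta^2\hat g^2\ge\vartheta^2/(16K).
\]
By induction, all iterates satisfy $J\le J_0$. The algorithm stops within $CK\vartheta^{-2}\log(2\Theta)$ iterations.

\emph{Step 5: near-optimality at the last iterate.} Now $\|(S,\bar u)\|\le2\vartheta$. Let $\mu^*$ be an optimal center for $L$. In the coordinates $u$, the ball of probability $\tau$ about $\mu^*$ and the ball of probability $1-\tau_0$ about $\mu$ must meet, and both have radius at most $C$. So $|L(\mu^*-\mu)|\le C$. The function $T$ is convex in $w$ with gradient $-2\bar u$, and hence
\begin{equation}\label{eq:centergap}
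\log J(L,\mu)\le\log J(L,\mu^*)+C\vartheta .
\end{equation}

For any frontier with $J\le J_0$, the ellipsoid of probability $\tau$ has semi-axes at least $c$, with geometric mean at most $\sqrt{J_0}$. Normalize its matrix $L$ to have $|\det L|=1$. The vector of logarithms of its singular values then has norm at most $Cd\log(2\Theta)$. By the triangle inequality for the affine-invariant metric on positive definite matrices, any competitor with $J\le J_0$ has, up to scale and rotation, the shape $e^{t_1H}L$ with $\|H\|=1$ and $0\le t_1\le D$.

The function $\chi(t)=\log\min_{\mu'}J(e^{tH}L,\mu')$ is convex by Theorem~\ref{thm:land}. Let $s=\sqrt{\vartheta/K}$. Since $e^{-sH}=I-sH+O(s^2)$, inequalities \eqref{eq:upper} and \eqref{eq:centergap} give $\chi(-s)-\chi(0)\le C\vartheta$. Therefore
\[
\chi(0)-\chi(t_1)\le\frac{CD\vartheta}s=CD\sqrt{K\vartheta}=Ch .
\]
Together with \eqref{eq:centergap}, this shows that $J(L,\mu)\le e^{Ch}\inf J$.

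Finally, $\Vol(\hat E)=\Vol(B)(J/T)^{d/2}$ with $T\ge1-Ch$. By \eqref{eq:ratio}, $\Vol(B)(\inf J)^{d/2}$ is at most $e^{Cdh}$ times the optimal volume. The total factor is $e^{Cdh}\le1+\varepsilon$. The bounds on $n$ and on the number of iterations are polynomial in $d$, $1/\varepsilon$ and $1/\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\mathcal K=\{(y_1,y'):|y'|\le y_1\le1\}$. Let $P_0$ have density proportional to $f_0=|y'|^{-N}\one_{\mathcal K}$, which is integrable because $N<d-1$. We show that optimal ellipsoids for $P_0$ miss the apex $0$, and then place a small mass there.

Thin slabs have uniformly small probability under $P_0$. Hence the ellipsoids with volume bounded above and probability bounded away from zero form a compact family.

\emph{Step 1: for $\beta$ close to $1$, no minimum-volume ellipsoid of probability $\beta$ contains $0$.} By compactness, such ellipsoids converge as $\beta\to1$ to the unique smallest ellipsoid containing $\mathcal K$. By John's criterion, this limit is symmetric about the first axis, is centered at $y_1=d/(d+1)$, and touches $\mathcal K$ exactly at the apex and along the rim $|y'|=y_1=1$.

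Suppose that an optimal $E=\{G\le1\}$ is close to this limit and contains $0$. For small $t>0$, let
\[
E_t=\{y:\ y-t(1-y_1)e_1\in E\},\qquad \Vol(E_t)=\Vol(E)/(1+t).
\]
Near the rim, $\partial_1G>0$, so no point of $E\cap\mathcal K$ is lost there. Away from the rim and the apex, $G$ stays uniformly below $1$ on $\mathcal K$, so no point is lost there either. Near the apex, $G\le1-cy_1$ on $\mathcal K$, so lost points satisfy $y_1\le Ct$. The lost probability is therefore $O(t^{d-N})=o(t)$.

The boundary of $E$ meets the interior of $\mathcal K$, where $f_0\ge1$. A dilation of $E_t$ by $1+o(t)$ thus restores probability $\beta$. The result has smaller volume than $E$, a contradiction.

\emph{Step 2: adding an atom.} Fix such a $\beta$, and normalize frontiers by taking $L$ positive definite with $\det L=1$. Let $A_\beta(L,\mu)$ be the volume of the level set of $P_0$-probability $\beta$. Let $A^{\mathrm o}(L,\mu)$ be the volume of the level set whose boundary passes through $0$. Both are continuous, and $A_\beta$ has compact sublevel sets and is continuous and strictly increasing in $\beta$.

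For $P=(1-w)P_0+w\delta_0$ and $\tau=(1-w)\beta$, the volume objective is
\[
\min(A_\beta,\tilde A),\qquad \tilde A=\max(A_{\beta_-},A^{\mathrm o}),\qquad \beta_-=\beta-\frac w{1-w}.
\]
By Step 1 and compactness, $\min\tilde A>\min A_\beta$ for small $w>0$. At a minimizer of $\tilde A$ we have $A^{\mathrm o}\le A_{\beta_-}$, since otherwise moving $\mu$ toward $0$ would decrease $\tilde A$. So $\tilde A<A_\beta$ there.

The set of minimizers of $\tilde A$ therefore has a compact neighborhood on which the objective equals $\tilde A$. The minimum over this neighborhood is strictly below the minimum over its boundary, and strictly above the global minimum. These strict inequalities force a non-global local minimizer, and they persist under small locally uniform perturbations of the objective.

\emph{Step 3: replacing the atom by a density.} On $\mathcal K$, let
\[
\varphi_\epsilon(y)=\max\{\kappa,\ |y'|-\epsilon,\ \epsilon(y_1-\epsilon)\},
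\]
and let $\varphi_\epsilon=\infty$ elsewhere. This function is convex. The integral $\int\varphi_\epsilon^{-N}$ is continuous in $\kappa$ and tends to infinity as $\kappa\to0$. At $\kappa=\sqrt\epsilon$ it is at most $(1+\sqrt\epsilon)^N\int f_0$, because then $\varphi_\epsilon\ge|y'|/(1+\sqrt\epsilon)$. For small $\epsilon$, we can thus choose $\kappa\in(0,\sqrt\epsilon)$ with $\int\varphi_\epsilon^{-N}=(1-w)^{-1}\int f_0$.

On each set $\{y_1\ge\lambda\}$ with $\lambda>0$, we have $\varphi_\epsilon\ge c_\lambda|y'|$ for small $\epsilon$. So $\varphi_\epsilon^{-N}\to f_0$ in $L^1$ there, and the remaining mass concentrates at the apex. After normalization, these densities converge weakly to $P$. The quantiles of $G(Y)$ under $P$ are continuous in the level, so the volume objectives converge locally uniformly. Step 2 gives a non-global local minimizer for small $\epsilon$. For this fixed density, the surrogates converge locally uniformly as the window shrinks to $\tau$, which proves the last assertion. \qed

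\end{document}
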